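# On the Overshoot of Global Minimizers with ℓ₁ Data Fitting and Concave Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inpainting by ℓ₁ data fitting combined with a concave potential $\varphi$ of the discrete Laplacian. The exact fitting theorem of Nikolova, Ng and Tam implies that a global minimizer with $p$ pixels is at most $10^p$ times larger than the data. We show that this exponential order is attained whenever $\varphi$ is bounded and $\varphi(\infty)-\varphi(t)=O((\log t)^{-a})$ for some $a>1$. Let $D$ be large enough in terms of $\varphi$ and the regularization parameter. Then every grid with sufficiently long sides carries data in $[0,D]$, with no two missing pixels adjacent, for which every global minimizer has an entry of size at least $De^{cp}$.

Conversely, let the holes have bounded size. Global minimizers are then bounded independently of the grid if $\varphi$ is unbounded, or if $\varphi(\infty)-\varphi(t)=(\log(e+t))^{-a}$ with $0<a<1/2$. On grids of fixed height the bound holds for all $0<a<1$, so the exponent 1 in the construction cannot be lowered.

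**Keywords:** Concave regularization, Discrete Laplacian, Inpainting, ℓ₁ data fitting, Lower bounds, Maximum principle, Properties of minimizers

## 1 Introduction

In inpainting, an image $u\in\mathbb R^p$ has to be recovered from its values $v$ on a subset of the pixels. Let $A$ be the restriction to that subset. A variational solution $\hat u$ is obtained by minimizing

$$\mathcal F(u)=\|Au-v\|_1+\beta\sum_j\varphi(|G_ju|),\qquad\beta>0,\tag{1}$$

where the $G_j$ are difference operators and $\varphi$ is an increasing potential function (PF). One expects the restored values to be comparable with the observed ones. For first-order differences this follows by truncating $u$ to the range of the data. Truncation can increase second-order differences, so it does not settle the question for the Laplacian.

Bounded concave PFs have been applied to higher-order differences since the work of Geman and Reynolds [4]. Nikolova, Ng and Tam [10] combined concave PFs with ℓ₁ data fitting. They showed that minimizers exist even when $\varphi$ is bounded and $A$ is not injective. They also showed that, under mild conditions, a minimizer is the unique solution of the equations expressing its exact fits and its vanishing differences. Their tests favored bounded PFs, and one of their experiments uses such a PF with the Laplacian to fill in missing pixels.

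Existence for bounded PFs and singular operators was also studied by Fornasier and Ward [3] on grids, and in [2] in the continuum. The degeneracy of continuum models with sublinear PFs is analyzed in [5]. Bounds on the restored data $A\hat u$ for least squares are given in [9]. Lower bounds on nonzero differences are given in [1, 13, 14], and in [1] the range of the image is imposed as a constraint. We know of no earlier work that determines how large the unobserved entries of a global minimizer of (1) can be.

In this paper we ask how far the two qualitative results of [10] can be made quantitative for the Laplacian. Cramer's rule gives $\|\hat u\|_\infty\le10^p\|v\|_\infty$. We make two contributions.

- For holes of bounded size, we obtain a bound independent of $p$ when $\varphi$ is unbounded or approaches its supremum very slowly (Theorem 1, Section 2).
- Our main result is that the exponential order cannot be improved when $\varphi(\infty)-\varphi(t)=O((\log t)^{-a})$ with $a>1$ (Theorem 2, Section 3). Here $\varphi$, $\beta$ and a sufficiently large data range stay fixed as $p$ grows. Every hole is a single pixel.

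Thus the two bounded PFs of [10] can overshoot exponentially on masks where its two unbounded PFs obey a uniform bound. Section 4 states what remains open. Two technical lemmas are proved in the Appendix.

The proofs borrow several known ideas: hole filling [12], traps for a walk in a one-dimensional potential [11], protection of a computation by repetition [8], and planar crossings made of three additions [7]. Linear systems have been encoded in geometric operators for other purposes, see e.g. [6].

## 2 Upper Bounds on the Minimizers

The pixels form an $n\times m$ grid and $p=nm$. We write $i\sim j$ for horizontally or vertically adjacent pixels, and set

$$G_ju=\sum_{i\sim j}(u[i]-u[j])$$

at every pixel $j$. The matrix with rows $G_j$ is $G$. The set of missing pixels is $U$, and its connected components are called *holes*. We adopt the assumptions of [10] throughout.

**H1** At least one pixel is observed. Equivalently, $\ker A\cap\ker G=\{0\}$.

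**H2** The PF $\varphi$ is continuous on $[0,\infty)$ and $\mathcal C^2$ on $(0,\infty)$. There $\varphi'>0$, and $\varphi''$ is negative and increasing with a finite limit at $0$.

We subtract a constant so that $\varphi(0)=0$. Then $\varphi$ is subadditive and $\varphi(t)\le\varphi'(0^+)t$. For bounded $\varphi$ we put

$$\varphi_\infty=\sup\varphi,\qquad\delta(t)=\varphi_\infty-\varphi(t).$$

| | $\varphi(t)$ | parameters | $\delta(t)$ |
|---|---|---|---|
| (f1) | $\alpha t/(1+\alpha t)$ | $\alpha>0$ | $1/(1+\alpha t)$ |
| (f2) | $1-\alpha^t$ | $0<\alpha<1$ | $\alpha^t$ |
| (f3) | $\log(1+\alpha t)$ | $\alpha>0$ | $\varphi$ unbounded |
| (f4) | $(t+\varepsilon)^\alpha-\varepsilon^\alpha$ | $0<\alpha<1,\ \varepsilon>0$ | $\varphi$ unbounded |
| (f5) | $1-(\log(e+t))^{-a}$ | $a>0$ | $(\log(e+t))^{-a}$ |

Table 1: PFs obeying H2. The first four are those of [10].

### 2.1 Motivation

The following informal discussion explains the role of $\delta$. When $\varphi$ is bounded, a huge difference costs less than $\varphi_\infty$. One may therefore try to arrange a chain of $N$ missing pixels on which the equations $G_ju=0$ force $z_{k+1}=2z_k$.

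Such a chain is not a global minimizer for large $N$. Violating its first equation has a fixed cost and lets all later values stay of the order $D$ of the data. This saves about $N\delta(D)$.

The proof of Theorem 1 exploits savings of this kind. Theorem 2 needs a chain whose values become large again soon after any cut, whichever way the chain is continued.

### 2.2 Preliminary results

We use two results of [10], which read as follows in our setting. Global minimizers exist [10, Proposition 1]. A nonconstant local minimizer $\hat u$ that fits at least one datum is the unique solution $w$ of

$$w[i]=v[i]\ \text{ for all observed } i \text{ with }\hat u[i]=v[i],\qquad G_jw=0\ \text{ for all } j\text{ with }G_j\hat u=0\tag{2}$$

[10, Theorem 1].

**Lemma 1** *Consider a consistent linear system in $s$ unknowns whose rows are restrictions of rows of $A$ or $G$. If its right-hand sides are at most $T$ in absolute value, it has a solution with $\|w\|_\infty\le10^sT$.*

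*Proof.* Keep a maximal nonsingular square submatrix and set the other unknowns to zero. The determinant is a nonzero integer and the rows have Euclidean norm less than 5. Cramer's rule and Hadamard's inequality give the bound $s5^{s-1}T$. □

**Proposition 1** *Every global minimizer satisfies $\|\hat u\|_\infty\le10^p\|v\|_\infty$.*

*Proof.* The regularization is constant on the line $\hat u+\mathbb R\mathbb 1$. The minimizers on this line thus form a segment, possibly a point, whose endpoints each fit a datum. A constant endpoint obeys the bound trivially. For a nonconstant one, apply Lemma 1 to (2). □

**Lemma 2** *(a) Let $\mathcal H$ be a hole with at most $h$ pixels, and let $\mathcal H'$ be the set of observed pixels adjacent to it. For every $u$,*

$$\max_{i\in\mathcal H}|u[i]|\le C_h\Big(\max_{j\in\mathcal H}|G_ju|+\max_{i\in\mathcal H'}|u[i]|\Big).$$

*(b) If $\varphi$ is bounded, every global minimizer satisfies $\|A\hat u-v\|_\infty\le5\beta\varphi_\infty$.*

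*Proof.* The principal submatrix of $G$ indexed by $\mathcal H$ is invertible by the maximum principle, so (a) follows from Lemma 1. For (b), replacing $\hat u[i]$ by $v[i]$ changes at most five regularization terms, each by at most $\beta\varphi_\infty$. □

### 2.3 Bounds that do not depend on the size of the image

In this subsection all holes have at most $h$ pixels, $\|v\|_\infty\le D$, and $\hat u$ is a global minimizer. Constants $C$ depend only on $\varphi,\beta,h,D$. Distances are measured in the maximum norm.

Call a pixel $j$ *$T$-large* if $|G_j\hat u|>T$, and let $N_T(Q)$ count the $T$-large pixels in $Q$. For a rectangle $Q$, let $Q^\circ$ be the set of its pixels whose neighbors all lie in $Q$. Let $\partial Q$ be the set of pixels within distance $h+1$ of both $Q$ and its complement in the grid.

**Lemma 3** *Let $\varphi$ be bounded and $T\ge D+5\beta\varphi_\infty$. For every rectangle $Q$,*

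$$\sum_{\substack{j\in Q^\circ\\ j\ T\text{-large}}}\big(\delta(T)-\delta(|G_j\hat u|)\big)\le\big(\delta(T)-\delta(Te^{C|Q|})\big)N_T(Q)+CN_T(\partial Q).\tag{3}$$

*Proof.* Let $V$ be the union of the holes that contain a $T$-large pixel. By Lemma 2, $|\hat u|\le CT$ outside $V$.

Regard the values on $V\cap Q$ as unknowns and keep all other values of $\hat u$. Impose $G_ju=G_j\hat u$ at each $j\in Q^\circ$ that is not $T$-large. This system is consistent and its right-hand sides are at most $CT$. By Lemma 1 it has a solution $u'$ with $|G_ju'|\le T':=Te^{C|Q|}$ for all $j\in Q^\circ$.

The data term is unchanged. If a term with $j\notin Q^\circ$ changes, its stencil meets both $V\cap Q$ and the complement of $Q$. Such a $j$ is within distance $h$ of a $T$-large pixel of $\partial Q$. Hence $\mathcal F(\hat u)\le\mathcal F(u')$ gives

$$\sum_{j\in Q^\circ,\ j\ T\text{-large}}\big(\varphi(|G_j\hat u|)-\varphi(T')\big)\le CN_T(\partial Q).$$

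Adding $\delta(T)-\delta(T')$ to each summand yields (3). □

**Theorem 1** *Let all holes have at most $h$ pixels and let $\|v\|_\infty\le D$. Assume one of the following.*

*(i) $\varphi$ is unbounded.*

*(ii) $\varphi$ is bounded, and $\delta(t)(\log t)^{1/2}$ is eventually nondecreasing and tends to infinity.*

*(iii) $\varphi$ is bounded, $\delta(t)\log t$ is eventually nondecreasing and tends to infinity, and the number $n$ of rows is fixed.*

*Then every global minimizer satisfies $\|\hat u\|_\infty\le C$. The constant depends only on $\varphi,\beta,h,D$, and also on $n$ in case (iii).*

*Proof.* (i) Fix a pixel. Let $Q_r$ be the set of pixels within distance $r$ of it, and let $S(r)=\sum_{i\in Q_r}\varphi(|\hat u[i]|)$. Let $\mathcal F_r$ be the sum of the terms of $\mathcal F(\hat u)$ indexed by $Q_r$.

At an observed pixel, $\varphi(|\hat u[i]|)\le\varphi(D)+\varphi'(0^+)|\hat u[i]-v[i]|$. Together with Lemma 2(a) and subadditivity, this gives

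$$S(r)\le C(r+1)^2+C\mathcal F_{r+h}.$$

Compare $\hat u$ with the image obtained by setting it to zero on $Q_{r+h+1}$. This yields

$$\mathcal F_{r+h}\le D|Q_{r+h+1}|+8\beta\big(S(r+h+3)-S(r+h+1)\big).$$

Thus $S(r)\le C(r+1)^2+C(S(r+h+3)-S(r))$. With $\eta=C/(C+1)<1$, we get

$$S(r)\le(r+1)^2+\eta S(r+h+3).$$

Since $S$ is eventually constant, iteration gives $S(0)\le\sum_{k\ge0}\eta^k(k(h+3)+1)^2$. As $\varphi$ is unbounded, this bounds $\hat u$ at the chosen pixel.

(ii) and (iii). In case (ii), put $d=2$ and call the intersection of the grid with an $R\times R$ square an *$R$-box*. In case (iii), put $d=1$, let an $R$-box consist of at most $R$ consecutive columns, and allow $C$ to depend on $n$.

Take $\tau\ge\varphi_\infty$ and $T_0$ large. Define $T_i$ by $\delta(T_i)=2^{-i}\delta(T_0)$, and put $R_i=2^i\lceil\tau/\delta(T_0)\rceil$. Then $\tau\le R_i\delta(T_i)\le2\tau$. Let $\nu_i$ be the largest number of $T_i$-large pixels in an $R_i$-box.

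Fix an $R_i$-box $P$ and enlarge it by $\rho\in\{1,\dots,R_i\}$ pixels on each side. Every enlargement $Q$ satisfies

$$P\subset Q^\circ,\qquad |Q|\le CR_i^d,\qquad N_{T_i}(Q\cup\partial Q)\le C\nu_i.$$

A given pixel belongs to $\partial Q$ for at most $C$ values of $\rho$. So one enlargement has $N_{T_i}(\partial Q)\le C\nu_i/R_i$. The monotonicity assumption gives

$$\delta(T_i)-\delta(T_ie^{CR_i^d})\le C\delta(T_i)R_i^d/\log T_i.$$

Each $T_{i+1}$-large pixel of $P$ contributes at least $\delta(T_i)/2$ to the left side of (3). Hence

$$N_{T_{i+1}}(P)\le C\Big(\frac{\tau^d}{\delta(T_i)^d\log T_i}+\frac1\tau\Big)\nu_i.$$

Choose first $\tau$ and then $T_0$ so that the right side is at most $\nu_i/8$ for every $i$. An $R_{i+1}$-box is covered by four $R_i$-boxes, so $\nu_{i+1}\le\nu_i/2$.

Since $\nu_0\le CR_0^d$, we have $\nu_i=0$ for an index $i$ that depends only on the stated parameters. Then $\|G\hat u\|_\infty\le T_i$, and Lemma 2 completes the proof. □

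## 3 Global Minimizers of Exponential Size

In this section $\varphi$ is bounded. Constants $c$, $C$ and $O(\cdot)$ are absolute.

### 3.1 A recurrence with few small values

Let $M\ge4$ be an integer and let $K$ be an even integer. Put $\theta=\log(M-2)/\log M$. Let $\epsilon_i=-1$ if the digit 1 occurs an odd number of times in the base-$M$ expansion of $i$, and let $\epsilon_i=1$ otherwise. Define

$$\Phi_k(x,y,z)=(\lambda_kx+1,\ y+x,\ \mu_kz+y),\qquad(\lambda_k,\mu_k)=\begin{cases}(2^{\epsilon_i},2)&\text{if }k=iK,\\(1,1)&\text{if }K\nmid k.\end{cases}\tag{4}$$

The factors $\lambda_k$ make $|x|$ large somewhere in every long interval. The variable $y$ accumulates these values, and $z$ supplies exponential growth.

An *approximate orbit* is a sequence $Y_k=(x_k,y_k,z_k)$, indexed by a finite interval of positive integers, such that $\|Y_{k+1}-\Phi_k(Y_k)\|_\infty\le1/2$.

**Lemma 4** *There is an absolute constant $c_0>0$ such that the following holds if $c_0K\ge2$. From the index set of any approximate orbit one can remove at most 21 intervals, each with at most $2K+1$ elements, so that the remaining indices satisfy*

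$$|x_k|\ge c_0K,\qquad|y_k|\ge c_0K|x_k|,\qquad|z_k|\ge c_0K|y_k|.\tag{5}$$

*Call these indices regular. For some $\kappa=\kappa(M,K)>0$ and all $t>0$,*

$$\sum_{k\text{ regular}}\delta(t|y_k|)\le8\sum_{r\ge0}\delta\big(t\exp(\kappa r^\theta)\big).\tag{6}$$

The proof is given in Appendix 5.1.

### 3.2 The missing pixels

A pixel is *even* or *odd* according to the sum of its coordinates. All missing pixels will be even, so no two are adjacent.

For $\xi\in\mathbb R^U$, let $L_j\xi$ be the Laplacian at $j$ of $\xi$ extended by zero. The set $\mathcal R=\{j:L_j\neq0\}$ consists of $U$ and its neighbors. To each $j\in\mathcal R$ we shall assign an offset $b_j$, and we write

$$r_j=L_j\xi+b_j.$$

A subset $\mathcal C\subset\mathcal R$ will be designated as the set of *links*. The equations $r_j=0$, $j\in\mathcal C$, will encode (4). The other elements of $\mathcal R$ are called *probes*. Links have offset zero unless stated otherwise.

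**Wires.** Draw a plane graph with horizontal and vertical segments whose *nodes* (ends, bends and junctions) lie in $(20\mathbb Z)^2$. Declare the pixels of $(2\mathbb Z)^2$ on the drawing to be missing. The *signal* at a missing pixel $(2i,2i')$ is $(-1)^{i+i'}\xi[2i,2i']$.

At the midpoint $j$ of two consecutive missing pixels, $L_j\xi$ is the difference of their signals up to sign. These midpoints are links. So a wire whose links vanish transmits its signal, and a junction copies it.

**Gates.** Some T-junctions are modified. Choose coordinates so that the junction is at $(0,0)$, with arms to the west, north and east. Remove also the pixel $(1,1)$, called the *center* of the gate. Let $(1,2)$ be a link in place of $(0,1)$. The two links next to the center are

$$L_{(1,0)}\xi=\xi[0,0]+\xi[2,0]+\xi[1,1],\qquad L_{(1,2)}\xi=\xi[0,2]+\xi[1,1].$$

When both vanish, the east signal is the sum of the west and north signals. The probes involving the center are

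$$L_{(0,1)}\xi=\xi[0,0]+L_{(1,2)}\xi,\qquad L_{(2,1)}\xi=L_{(1,0)}\xi-\xi[0,0],\qquad L_{(1,1)}\xi=4\xi[0,2]-4L_{(1,2)}\xi.$$

Every other probe involves a single wire pixel. Thus, modulo links, every probe is $\pm1$ or $\pm4$ times a signal.

**Operations.** Let $s,s'$ be the signals on two adjacent wires of a bundle. The following invertible operations can be drawn without crossings.

- Replace $s'$ by $s+s'$, $s'-s$ or $s-s'$. A gate joins a branch of the first wire to the incoming and outgoing parts of the second.
- Replace $s$ by $2s$, by splitting the wire and feeding both branches to a gate. The same drawing read backwards replaces $s$ by $s/2$.
- Replace $s$ by $s+1$, by giving one link the offset $\pm1$.

In each operation, the inputs and the values $r_j$ of the links can be chosen freely, and they determine all its pixels. Changing one $r_j$ alone changes the output. Three operations exchange two adjacent signals:

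$$(s,s')\to(s,s+s')\to(s',s+s')\to(s',s).$$

So we can operate on any two wires by bringing them together with exchanges and moving them back afterwards.

**Circuits.** We store a state $(x,y,z)$ as the signals $(t,y,z)$, where $t=x+z$. The map $\Phi_k$ is computed by the following steps.

1. If $\mu_k=2$: $t\leftarrow t+z$, then $z\leftarrow2z$.
2. $z\leftarrow z+y$, then $t\leftarrow t+y$.
3. $y\leftarrow y+t$, then $y\leftarrow y-z$.
4. If $\lambda_k=2$: $t\leftarrow2t$, then $t\leftarrow t-z$. If $\lambda_k=1/2$: $t\leftarrow t+z$, then $t\leftarrow t/2$.
5. $t\leftarrow t+1$.

Up to an additive constant, every intermediate signal is a nonnegative combination of the initial $x,y,z$ in which $y$ or $z$ has a positive coefficient. The sums that occur in exchanges have the same property.

Fix $W=2^{16}$. *Circuit $k$* acts on $3W$ wires: $W$ of type $t$, then $W$ of type $y$, then $W$ of type $z$. The $w$-th wires of the three types form *copy* $w$. The circuit applies $\Phi_k$ to every copy.

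Circuit 0 has no input. Its $3W$ wires start at free ends. One neighbor of each free end, other than the midpoint on the wire, is made a link. Its offset prescribes the signal, so that $(x,y,z)=(1,1,1)$ in every copy. From now on $\Phi_0$ denotes this constant.

**Registers and stages.** A *mesh* is a rectangular grid of $W$ horizontal and $W$ vertical wires, with a junction wherever they meet. A *register* consists of three meshes, one for each of $t,y,z$. The left and right ends of the $w$-th horizontal wire of a mesh are the terminals of copy $w$ in the preceding and following circuits.

*Stage $k$* consists of register $k$ and circuit $k$, for $1\le k<N$. Stage 0 is circuit 0, and stage $N$ is register $N$. The probes at a terminal are counted with its register. The stages partition $\mathcal R$.

There are five kinds of stages, whatever $K$ and $M$ are. Each can be drawn in a square tile of one fixed size, with the bundle entering through any side and leaving through any other side at standard positions. We lay the tiles along a path that runs back and forth through the image, leaving a margin at the boundary. If $n$ and $m$ exceed an absolute constant, then

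$$N\ge cp.\tag{7}$$

**Lemma 5** *The construction has the following properties.*

*(a) Some $\xi^*\in\mathbb R^U$ satisfies $r_j=0$ at all links.*

*(b) For an interval $I$ of stages, let $U_I$ be the set of missing pixels on which its forms $L_j$ depend. The common kernel in $\mathbb R^{U_I}$ of the links of $I$ has dimension at most 3.*

*(c) For every $\xi$, the input and output signals of circuit $k$ satisfy*

$$\mathrm{out}=\Phi_k(\mathrm{in})+\sum_jr_je_j.\tag{8}$$

*Here $\Phi_k$ acts on each copy, the sum runs over the links of the circuit, and each fixed vector $e_j\in\mathbb R^{3W}$ is nonzero and supported on at most two copies.*

*(d) Suppose that $|r_j|\le1$ at all links of stage $k\ge1$. Let $Y=(x,y,z)$ be read from one pixel in each mesh of register $k$. Then every probe of the stage satisfies $L_j\xi=\omega\cdot Y+O(1)$, where $\omega$ lies in a fixed finite set and $(\omega_2,\omega_3)\ne(0,0)$.*

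*Proof.* For (a), run (4) exactly in all copies. For (b), the three mesh signals of the first register determine everything that follows. If $I$ contains stage 0, the kernel is trivial.

For (c), a change in one link alters at least one and at most two signals just after the operation containing it. Later operations are invertible, and they either exchange positions or act within a copy. Linearity gives (8).

Claim (d) follows from the descriptions of the probes and of the intermediate signals. □

### 3.3 The data

We first choose $K$. Take a set of forms $L_j$ from at most two consecutive stages, and one pixel in each mesh of one of their registers. Let $Y$ be the state read from these three pixels. Up to translation there are finitely many such configurations, independently of $K$ and $M$.

Hence there is an absolute constant $H\ge1$ with the following property. If a nonzero linear function of $Y$ lies in the span of the chosen forms, and if $|L_j\xi|\le3$ for all of them, then

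$$|\omega\cdot Y|\le H\quad\text{for some }\omega\in\mathbb Z^3\setminus\{0\}\text{ with }\|\omega\|_\infty\le H.\tag{9}$$

Fix an even $K$ with $c_0K>3H$. Then (5) and (9) are incompatible. All offsets will satisfy $|b_j|\le2$. We also take $K$ so large that (5) and the conclusion of Lemma 5(d) imply

$$|r_j|\ge c|y|\quad\text{at every probe of the stage.}\tag{10}$$

Next we choose the offsets of the probes. They are taken from a fixed finite subset of $(0,1)$ whose elements, together with 1, are linearly independent over $\mathbb Q$. Probes within any $K$ consecutive stages receive distinct offsets.

**Lemma 6** *There is an image $g$ that vanishes on $U$ and satisfies $G_jg=b_j$ for all $j\in\mathcal R$. Its values lie in a fixed finite set.*

The proof is given in Appendix 5.2. The data will be a multiple of $g$, plus a constant.

### 3.4 Counting the small terms

Fix $\xi\in\mathbb R^U$ and a sufficiently small absolute constant $\gamma\in(0,1)$. Put

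$$\mathcal S=\{j\in\mathcal R:|r_j|\le\gamma\}.$$

A link outside $\mathcal S$ is a *fault*. We write $\mathcal C_I$ and $\mathcal S_I$ for the parts of $\mathcal C$ and $\mathcal S$ in an interval $I$ of stages.

A fault may free a variable, which can then be used to cancel a probe. So we measure faults by the redundancy that they destroy. Let $Z_I$ be the space of linear relations among the forms $L_j$, $j\in\mathcal C_I$. Let $\operatorname{loss}(I)$ be the dimension of the projection of $Z_I$ onto the coordinates indexed by faults. The loss of an interval is at least the sum of the losses of disjoint subintervals. Set

$$l_k=\operatorname{loss}(\{k,k+1\}\cap[0,N]),\qquad\Lambda=\sum_{k=0}^Nl_k.$$

A stage $k<N$ is *broken* if $l_k\ge W/32$. Let $B$ be the number of broken stages.

We read a state $Y_k$ from register $k$ as follows. In each mesh, use the left end of the first horizontal wire without faults. If all have faults, use the first wire.

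**Lemma 7** *If stage $k$ contains a fault, then $l_k\ge1$. If stage $k<N$ is not broken, then $\|Y_{k+1}-\Phi_k(Y_k)\|_\infty\le1/2$, where $\Phi_0\equiv(1,1,1)$.*

*Proof.* The links around a face of a mesh satisfy a linear relation. So a fault in a mesh causes a loss of at least 1. Suppose that $s$ horizontal wires of a mesh contain faults. Then at least $s/2$ faces do. A checkerboard coloring selects at least $s/4$ of these faces with no common links, so the loss is at least $s/4$. The same holds for vertical wires.

Call a vector in $\mathbb R^{3W}$ *diagonal* if all its copies agree, and let $\psi$ be a linear form vanishing on the diagonal vectors. Apply $\psi$ to the linear part of (8). The input and output terms are combinations of links of registers $k$ and $k+1$. We obtain a relation whose coefficient at a link $j$ of the circuit is $\psi(e_j)$.

Hence $l_k$ is at least the rank, modulo diagonal vectors, of the vectors $e_j$ indexed by the faults of circuit $k$. No $e_j$ is diagonal, which proves the first claim. If these vectors together touch $s$ copies, a greedy choice gives at least $s/2$ independent ones. So $l_k\ge s/2-3$.

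Now let $l_k<W/32$. Discard each copy that is touched by one of these vectors, or that has a faulty horizontal wire in one of the at most six meshes. We discard at most $2l_k+6+24l_k<W$ copies.

Every mesh also has a vertical wire without faults. So the terminals of a remaining copy are joined, by paths without faults, to the pixels defining $Y_k$ and $Y_{k+1}$. Equation (8) gives $Y_{k+1}=\Phi_k(Y_k)+O(\gamma)$. We take $\gamma$ small enough. □

The broken stages therefore split $Y_1,\dots,Y_N$ into at most $B+1$ approximate orbits. Apply Lemma 4 to each of them. A stage is *regular* if its index is regular. Stage 0 is not regular.

**Lemma 8** *If an interval $I$ has at most $K$ stages, then*

$$|\mathcal C_I|-|\mathcal S_I|\ge\operatorname{loss}(I)-3.$$

*If $I$ has at most two stages and one of them is regular, the term $-3$ can be omitted.*

*Proof.* We first show that no linear relation among the forms indexed by $\mathcal S_I$ involves a probe. If one did, we could take its coefficients $a_j$ to be integers bounded by an absolute constant. Then

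$$\sum_ja_jr_j=\sum_ja_jb_j.$$

The links have integer offsets, so the right side is nonzero by the choice of the probe offsets. It also belongs to a fixed finite set. The left side is $O(\gamma)$, which is a contradiction for small $\gamma$.

The relations within $\mathcal S_I$ are thus the elements of $Z_I$ that avoid all faults. Let $q$ be the dimension of the common kernel in $\mathbb R^{U_I}$ of the forms indexed by $\mathcal S_I$. Counting ranks and using Lemma 5(b),

$$|\mathcal S_I|=|U_I|-q+\dim Z_I-\operatorname{loss}(I),\qquad|\mathcal C_I|\ge|U_I|-3+\dim Z_I.$$

Hence $|\mathcal C_I|-|\mathcal S_I|\ge\operatorname{loss}(I)-3+q$.

Let $I$ have at most two stages, and let $k\in I$ be regular. If $q\le2$, a nonzero linear function of the three pixels defining $Y_k$ vanishes on the kernel. It therefore lies in the span of the forms indexed by $\mathcal S_I$. This gives (9) and contradicts (5). So $q\ge3$. □

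**Proposition 2** *If $B\ge1$, then $|\mathcal C|-|\mathcal S|\ge\Lambda/4$.*

*Proof.* Choose $\sigma\in\{0,1\}$ so that the sum of $l_k$ over $k\equiv\sigma\pmod2$ is at least $\Lambda/2$. Partition the stages into pairs starting at these indices, and group the pairs into blocks of $K$ stages. Pairs and blocks are truncated at the two ends.

Each interval removed in Lemma 4 meets at most three blocks. So at most $63(B+1)+1\le127B$ blocks contain a stage that is not regular. Apply the first part of Lemma 8 to these blocks, and the second part to the pairs in all other blocks. We obtain

$$|\mathcal C|-|\mathcal S|\ge\Lambda/2-381B.$$

The claim follows from $\Lambda\ge BW/32=2048B$. □

### 3.5 The global minimizers of $\mathcal F$

**Theorem 2** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $\varphi$ be bounded, with $\delta(t)=O((\log t)^{-a})$ as $t\to\infty$ for some $a>1$. Then there is $D_0=D_0(\varphi)$ such that, whenever*

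$$\beta>0,\qquad D\ge D_0(1+\beta),\qquad n,m\ge n_0,$$

*one can choose pairwise nonadjacent missing pixels and data in $[0,D]$ for which every global minimizer of $\mathcal F$ satisfies*

$$\|\hat u\|_\infty\ge De^{cp}.$$

*Proof.* Choose $M$ so that $a\theta>1$, and use the construction above. Let $C_0$ be an absolute bound for $|g|$. Put $E=D/(2C_0)$ and take the data $A(Eg+\frac D2\mathbb 1)$, which lie in $[0,D]$. Adding a constant to the data only translates the minimizers, so we work with $v=EAg$.

We may assume that $\gamma$ is at most every nonzero value of $|G_jg|$, since these values lie in a fixed finite set. We take $D_0$ so large that

$$40\beta\varphi_\infty\le\gamma E/2.\tag{11}$$

Let $\hat u$ be a global minimizer. Write $\hat u=E(g+\xi)+e$, where $\xi$ is supported on $U$ and $e$ on the observed pixels. We apply Section 3.4 to this $\xi$.

*Step 1: comparison with the exact orbit.* Let $u^*=E(g+\xi^*)$, with $\xi^*$ from Lemma 5(a). It fits all data, so

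$$\mathcal F(u^*)\le\beta\sum_{j\notin\mathcal R}\varphi(E|G_jg|)+\beta\varphi_\infty(|\mathcal R|-|\mathcal C|).$$

For $s\neq0$, concavity gives $\varphi(|s+t|)\ge\varphi(|s|)-\varphi_\infty|t|/|s|$. Since $\|Ge\|_1\le8\|e\|_1$, condition (11) implies

$$\|e\|_1+\beta\sum_{j\notin\mathcal R}\varphi(|G_j\hat u|)\ge\beta\sum_{j\notin\mathcal R}\varphi(E|G_jg|).$$

For $j\in\mathcal R$ we have $G_j\hat u=Er_j+G_je$. By Lemma 2(b) and (11), $|G_je|\le\gamma E/2$. So $|G_j\hat u|\ge E|r_j|/2$ for $j\in\mathcal R\setminus\mathcal S$. The inequality $\mathcal F(\hat u)\le\mathcal F(u^*)$ now yields

$$\varphi_\infty(|\mathcal C|-|\mathcal S|)\le\sum_{j\in\mathcal R\setminus\mathcal S}\delta(E|r_j|/2).\tag{12}$$

*Step 2: no stage is broken.* Suppose that $B\ge1$, so that $\Lambda\ge B\geq 1$. At most $\Lambda$ stages contain a fault, by Lemma 7. At most $CB$ stages are not regular, because $K$ is absolute. Together these stages contribute at most $C\Lambda\,\delta(\gamma E/2)$ to the right side of (12).

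In the other stages only probes contribute, and they satisfy (10). We sum (6) over the at most $B+1$ approximate orbits. Then we apply Proposition 2 to the left side of (12) and divide by $\Lambda$:

$$\frac{\varphi_\infty}4\le C\delta(\gamma E/2)+C\sum_{r\ge0}\delta\big(cE\exp(\kappa r^\theta)\big).\tag{13}$$

For $cE\ge1$, the terms of the series are $O((1+r)^{-a\theta})$ uniformly in $E$. Since $a\theta>1$, the right side of (13) tends to zero as $E\to\infty$ by dominated convergence. So (13) is false once $D_0$ is large enough in terms of $\varphi$. Hence $B=0$.

*Step 3: growth.* By Lemma 7, $Y_1,\dots,Y_N$ is an approximate orbit and the coordinates of $Y_1$ are at least $1/2$. Induction in (4) gives

$$x_k\ge\tfrac12,\qquad y_k\ge\tfrac12,\qquad z_{k+1}\ge\mu_kz_k.$$

Thus $z_N\ge2^{\lfloor(N-1)/K\rfloor-1}$. For the original data, one pixel of the minimizer equals $D/2\pm Ez_N$. By (7), its absolute value is at least $De^{cp}$ for suitable absolute $c$ and $n_0$. □

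**Remark 1 (The PFs in Table 1)** Theorem 2 applies to (f1) and (f2), and Theorem 1(i) applies to (f3) and (f4). Dividing the image by $D$ replaces $\varphi(t)$ by $\varphi(Dt)$ and $\beta$ by $\beta/D$. Exponential overshoot therefore also occurs with data in $[0,1]$ for all sufficiently small $\beta$, provided $\alpha$ is large enough in (f1) or small enough in (f2).

**Remark 2 (Sharpness)** By Proposition 1, the order $p$ of the exponent in Theorem 2 is optimal. Now take (f5), single-pixel holes and a fixed height $n\ge n_0$. For $a<1$, global minimizers stay bounded as $p\to\infty$, for every $\beta$ and $D$. For $a>1$ and large $D$, their worst-case size is $De^{\Theta(p)}$.

**Remark 3 (The linear system of [10])** For the masks of Theorem 2, each missing pixel is determined by its Laplacian and its four observed neighbors. Hence $\|u\|_2\le2\|Au\|_2+\frac14\|Gu\|_2$, so H1 holds with an absolute constant. Yet $\hat u$ solves (2), whose right side has norm at most $D\sqrt p$. At every global minimizer, the smallest singular value of that system is thus at most $\sqrt p\,e^{-cp}$. Its full column rank cannot be strengthened to a polynomial bound on its condition number.

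## 4 Concluding Remarks

For Laplacian inpainting of small holes, the size of the global minimizers depends on the behavior of $\varphi$ at infinity. Unbounded PFs give a bound independent of the grid. The bounded PFs of [10] allow exponential growth in the number of pixels once the data range is large enough.

The lower bound is a worst-case statement. The masks and data are specially designed and the constant $c$ is very small, so it does not predict the behavior on natural images. Neither theorem covers the regular zooming mask used in [10], whose missing pixels form one large hole.

Two questions about (f5) remain open: the case $a=1$ on grids of fixed height, and the range $1/2\le a\le1$ on square grids.

## 5 Appendix

### 5.1 Proof of Lemma 4

Call a sequence $f$ *$\Gamma$-steady* on an interval if it has a constant nonzero sign there and $|f_j|\le\Gamma|f_k|$ whenever $|j-k|\le K$.

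Consider $w_{k+1}=\rho_kw_k+f_k$, where $f$ is $\Gamma$-steady and $\rho_k$ is $\lambda_k$, $1$ or $\mu_k$. A product of at most $K$ consecutive factors $\rho_k$ lies in $[1/2,2]$. By symmetry assume $f>0$. Then $w$ is negative before some index and nonnegative from that index on, where either part may be empty. Remove the indices within distance $K$ of this change of sign or of an endpoint. This removes at most three intervals and leaves at most two.

At a remaining index $k$ in the nonnegative part, $w_{k-K}\ge0$, so $w_k\ge\frac12\sum_{j=k-K}^{k-1}f_j$. In the negative part, $w_{k+K}<0$, so $|w_k|\ge\frac12\sum_{j=k}^{k+K-1}f_j$. In both cases

$$|w_k|\ge\frac K{2\Gamma}|f_k|.$$

For $|j-k|\le K$ it follows that

$$|w_j|\le2|w_k|+2K\Gamma|f_k|\le(2+4\Gamma^2)|w_k|.$$

So $w$ is $(2+4\Gamma^2)$-steady on each remaining interval. If $|w|\ge1$ there, adding errors of size at most $1/2$ keeps the sign, keeps at least half of $|w|$, and at most triples the steadiness constant.

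Apply this first to $x$, whose forcing lies in $[1/2,3/2]$. Apply it next to $y$ on the at most two remaining intervals, and then to $z$ on the at most four remaining intervals. The steadiness constants are absolute. We remove at most $3+6+12=21$ intervals and obtain (5) with an absolute $c_0$.

We turn to (6). The definition of $\epsilon$ gives

$$\sum_{j=iM^s}^{(i+1)M^s-1}\epsilon_j=\epsilon_i(M-2)^s.$$

Any $2M^{s+1}$ consecutive integers contain such blocks of both signs.

Let $J$ be an interval of at least $3KM^{s+1}$ indices on which $x$ has constant sign and $|x|\ge1$. If $x>0$, then $x_{j+1}\ge\lambda_jx_j$, and we use a positive block. If $x<0$, then $|x_j|\ge|x_{j+1}|/\lambda_j$, and we use a negative block. Either way,

$$\max_{j\in J}|x_j|\ge2^{(M-2)^s}.\tag{14}$$

Let $I$ be one of the at most four intervals left after the application to $y$. On $I$, both $y$ and its increments have constant signs, and the increments have size at least $|x_j|/2$. Let $k\in I$ be at distance $r\geq1$ from the nearer endpoint. Then $|y_k|\ge\frac12\max_{j\in J}|x_j|$ for an interval $J\subset I$ of $r$ indices on one side of $k$.

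Combining this with (14) and $|y_k|\ge2$ gives $|y_k|\ge\exp(\kappa r^\theta)$ for all $r\ge0$, with $\kappa=\kappa(M,K)>0$. Each value of $r$ occurs at most twice in each of the four intervals. Since $\delta$ is decreasing, (6) follows. □

### 5.2 Proof of Lemma 6

Start with $g[j]=-b_j/4$ at the odd pixels of $\mathcal R$, and $g=0$ elsewhere. Then $G_jg=b_j$ at these pixels. It remains to correct the Laplacian on $U$.

For an observed even pixel $q$, let $g_q$ equal 4 at $q$, 1 at its four neighbors, and 0 elsewhere. It vanishes on $U$, and its Laplacian vanishes at every odd pixel. Apart from $q$ itself, this Laplacian is nonzero exactly at

$$q+(\pm1,\pm1),\qquad q+(\pm2,0),\qquad q+(0,\pm2).$$

We add multiples of the images $g_q$ in four rounds. Coordinates are relative to the node concerned, and gates are oriented as in Section 3.2.

1. Correct each gate center with $q=(2,2)$. The only other missing pixels affected are $(2,0)$ and $(0,2)$.
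2. Correct each node with $q=(-1,-1)$. The only other missing pixels affected are wire pixels at distance 2 from the node.
3. Correct each wire pixel at distance 2 from a node. For $(2,0)$ use $q=(3,-1)$. Proceed likewise on the other arms, placing $q$ on the side away from a gate center. The only other missing pixel affected is the next one on the same arm.
4. Correct every other wire pixel with a pixel $q$ at distance 2, in the direction perpendicular to the wire. No other missing pixel is affected.

No correction disturbs an earlier one. Each value of $g$ arises from a bounded number of offsets through one of finitely many linear expressions. The offsets lie in a fixed finite set, and hence so do the values of $g$. □
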